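# ANGLE CONDITIONS AND EXACT LINE SEARCHES FOR NONDIFFERENTIABLE CONVEX COSTS: TWO DIMENSIONS VERSUS THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ε-subgradient method of Bertsekas and Mitter repairs steepest descent by using information from below the current value of the cost. We ask whether another choice of directions could do so without that information. We consider real-valued convex costs with bounded level sets, and descent methods with exact line search which may have unlimited memory and may know the cost everywhere above its current value. In dimension $n\ge3$, every deterministic method of this kind converges to a nonoptimal point for some cost, provided its rate of descent is bounded below by some positive function of the current subdifferential. Under the classical angle condition the same is true of randomized methods. In the plane, on the contrary, we construct a method of this kind which satisfies the angle condition and always converges in value. We also show that, for every $n\ge2$, each deterministic rule that selects the direction from the current subdifferential alone fails with exact line search on some cost.

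**1. General remarks.** For a continuously differentiable convex cost with bounded level sets, the choice of a descent direction is not delicate. If the angle with the negative gradient stays away from a right angle and each line search is exact, the cost converges to its minimum [3], [4]. This angle condition is the usual safeguard for variable metric and conjugate gradient methods.

For nondifferentiable costs, Bertsekas and Mitter [1] pointed out that no convergence proof was available for Luenberger's steepest descent method [2]. They attributed the difficulty to an algorithmic map that is not closed. Their remedy was to separate the origin from the ε-subdifferential instead of the subdifferential. This abandons the angle condition, and it requires knowledge of the points where the cost is lower than its current value by ε. It is natural to ask whether so large a change was necessary. Perhaps the shortest subgradient is merely a poor choice, and some other rule would succeed, possibly a discontinuous one or one with a long memory.

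The negative results known to us concern particular methods or particular sequences. Steepest descent can converge to a nonoptimal point; see Dem'yanov and Malozemov [5], Wolfe [6], and Hiriart-Urruty and Lemaréchal [7, p. 363]. The work closest to ours is that of Asl and Overton [8], who proved failure of the gradient method with Armijo–Wolfe steps in a narrow valley. Failures of quasi-Newton methods are given in [9], [10]. Noll [11] studied subgradient-oriented methods and showed that the Kurdyka–Łojasiewicz inequality alone does not ensure convergence to critical points. On the positive side there are conjugate subgradient and bundle methods [6], [7], gradient sampling [12], and the framework of Li and Cui [13]. These replace the subdifferential by an enlargement or a regularization.

In this paper we treat whole classes of methods at once. In § 2 we show that, for $n\ge3$ and exact line searches, a deterministic method that always converges must either look below the current level or give up every form of angle condition. In § 3 we consider randomized methods and Armijo steps under the classical angle condition. In § 4 we show that the plane is a true exception for exact line searches, although even there the current subdifferential alone is not enough. Consequences for familiar methods are collected in § 5.

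Three devices are borrowed. The estimate of the total step length in a narrow valley is that of [8, Thm. 2]. Building the cost in response to the method, or choosing it at random, is standard in complexity theory [14]. Our dense sequence of targets resembles the dense directions of direct search [15].

**2. Descent methods in three or more dimensions.** Let $F_n$ be the class of convex functions $f:R^n\to R$ with bounded level sets. We recall [17, Thm. 23.4] that

$$f'(x;y)=\max_{g\in\partial f(x)}\langle g,y\rangle .$$

Let $d(x)$ be the Euclidean distance from the origin to $\partial f(x)$. At a nonoptimal point the least value of $f'(x;y)$ over unit vectors is $-d(x)$. It is attained at the direction of steepest descent.

A *descent method* assigns to each $f\in F_n$ a sequence

$$x_0=0,\qquad x_{k+1}=x_k+\lambda_ky_k,\qquad \|y_k\|=1,\quad\lambda_k>0,$$

along which $f$ strictly decreases, and which terminates only at a minimizing point. The method is *exact* if $x_{k+1}$ always minimizes $f$ on the search line. It *jams* on $f$ if $\{x_k\}$ converges to a point that does not minimize $f$.

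The *angle condition*, with constant $c\in(0,1]$, is

$$f'(x_k;y_k)\le-c\,d(x_k). \tag{1}$$

In this section we need much less, namely that for all $f$ and $k$,

$$f'(x_k;y_k)\le-\alpha(\partial f(x_k)), \tag{2}$$

where $\alpha$ is some positive function of compact convex sets not containing the origin. No continuity or measurability of $\alpha$ is assumed. In particular, every rule of the form $y_k=Y(\partial f(x_k))$ satisfies (2).

We call the method *nonanticipative* if it has the following property. Whenever $x_k$ is generated for $f$, and $\tilde f\in F_n$ satisfies

$$\max\{\tilde f,t\}=\max\{f,t\}\quad\text{for some } t<f(x_k), \tag{3}$$

the method generates the same $x_0,\dots,x_k$ and $y_0,\dots,y_k$ for $\tilde f$.

Such a method may use the whole of $f$ on $\{f\ge f(x_k)\}$, as well as its germ at $x_k$. For an exact method this includes all values and subgradients on all previous search lines. By contrast, the directions allowed in the ε-subgradient method are those whose rays enter $\{f<f(x_k)-\varepsilon\}$, as follows from [1, (4)].

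The following lemma will be used both here and in the plane. We write $[a,b]$ for the segment joining $a$ and $b$.

LEMMA. *Let $p_1,p_2,p_3$ be nonzero vectors in $R^n$ whose convex hull contains the origin, but not as an interior point. Let $I$ be a nonempty family of pairs $\{i,j\}\subset\{1,2,3\}$ with $p_i,p_j$ linearly independent. For each such pair let $D_{ij}$ be a set of pairs of vectors $(g_i,g_j)$ which is dense in a neighborhood of $(p_i,p_j)$, with $D_{ji}$ denoting the reversed pairs.*

*Suppose that an exact nonanticipative method and a constant $\alpha>0$ have the following property. Whenever $\partial f(x_k)=[g_i,g_j]$ with $\{i,j\}\in I$ and $(g_i,g_j)\in D_{ij}$, we have, after interchanging $i$ and $j$ if necessary,*

$$\langle g_j,y_k\rangle\le\langle g_i,y_k\rangle\le-\alpha\quad\text{and}\quad\{i,l\}\in I, \tag{4}$$

*where $l$ is the third index. Then the method jams on some $f\in F_n$ for which each of its line searches has a unique solution.*

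*Proof.* Write $0=\sum\theta_ip_i$ as a convex combination. Every $\theta_i$ is less than 1, and $\theta_l>0$ if $l$ is the third index of a pair in $I$. Choose $\rho\in(0,1)$ with

$$\rho\le\alpha/4,\qquad \rho<(1-\theta_i)\alpha\quad(i=1,2,3),$$

so small that each $D_{ij}$ is dense in $U_i\times U_j$. Here $U_i$ is the open ball of radius $\rho$ about $p_i$.

By a *model* we mean a function

$$u=\max\{L_1,L_2,L_3\},\qquad L_i(x)=\langle g_i,x\rangle+b_i,\qquad g_i\in U_i,\quad|b_i|<1 .$$

Every model satisfies $\|\sum\theta_ig_i\|<\rho$. We say that $u$ is *locked* at $x$ if exactly two pieces $L_i,L_j$ are maximal at $x$, with $\{i,j\}\in I$ and $(g_i,g_j)\in D_{ij}$. Fix $M$ so large that $\psi(x)=M(\|x\|-2)$ lies below every model for $\|x\|\le1$ and above every model for $\|x\|\ge3$.

There is a unit vector $e$ with $\langle p_i,e\rangle\ge0$ for all $i$. We can therefore choose the three $g_i\in U_i$ with $\langle g_i,e\rangle>\rho/2$, and with $(g_i,g_j)\in D_{ij}$ for one pair in $I$. Taking $b_i=b_j=0$ and $b_l=-\rho/8$ gives a model $u_0$ that is locked at the origin. The function $f_0=\max\{u_0,\psi\}$ satisfies

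$$f_0(0)=0,\qquad f_0(-e)<-\rho/2,\qquad f_0(x)\ge\sum\theta_iL_i(x)\ge-\rho/8-\rho\|x\| .$$

Since $\rho\le\alpha/4$, the last inequality gives

$$\|x\|\le\Lambda\ \text{ and }\ f_0(x)\le-\alpha\Lambda/2\quad\Longrightarrow\quad\Lambda\le1/8\ \text{ and }\ f_0(x)\ge-\rho/4. \tag{5}$$

We construct models $u_k$, functions $f_k=\max\{f_{k-1},u_k\}$, points $x_k$ and numbers $s_k$ with the following properties, where $\Lambda_k=\sum_{j<k}\lambda_j$.

(a) Applied to $f_k$, the method generates $x_0,\dots,x_k$.

(b) $f_k=u_k$ on $\{x:\|x\|\le1,\ u_k(x)\le s_k\}$.

(c) $u_k$ is locked at $x_k$, and $u_k(x_k)<s_k$.

(d) $f_k(x_k)\le-\alpha\Lambda_k/2$ and $f_k(-e)<-\rho/2$.

These hold for $k=0$ with $s_0=1$. Assume them for $k$. By (5), $\|x_k\|\le1/8$ and $x_k$ does not minimize $f_k$. By (b) and (c), the direction $y_k$ chosen for $f_k$ satisfies (4). Hence

$$\theta_l\langle g_l,y_k\rangle>(1-\theta_l)\alpha-\rho>0 .$$

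Along the search ray, $L_i$ dominates $L_j$ and decreases at a rate at least $\alpha$, while $L_l$ starts lower and increases. Thus $u_k$ has a unique minimum on the ray, at the point $\bar x=x_k+\bar\lambda y_k$ where $L_i=L_l$. Moreover $\bar\lambda>0$ and $u_k(x_k)-u_k(\bar x)\ge\alpha\bar\lambda$.

By (b), (d) and (5), every point of $[x_k,\bar x]$ in the closed unit ball has norm at most $1/8$. The segment therefore cannot reach the unit sphere, and $\|\bar x\|\le1/8$.

Choose numbers

$$u_k(\bar x)<s_{k+1}<w<t_k<u_k(x_k).$$

For small $\tau>0$ the function $\tilde u=(1-\tau)u_k+\tau w$ is a model. It has the same minimizing point on the ray, and

$$\tilde u(\bar x)<s_{k+1},\qquad u_k(x_k)-\tilde u(\bar x)>\alpha\bar\lambda/2,\qquad\tilde u(-e)<-\rho/2. \tag{6}$$

We perturb $\tilde u$ twice. First we lower its $j$th piece slightly, so that only pieces $i$ and $l$ are maximal at $\bar x$. Then we move the gradients of these two pieces into $D_{il}$ by a much smaller amount. Call the resulting model $u_{k+1}$.

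The slopes of these two pieces along $y_k$ have opposite signs. For sufficiently small perturbations, $u_{k+1}$ therefore has a unique minimum $x_{k+1}$ on the ray, lying in the open unit ball, and is locked there. We can also ensure that (6) persists for $u_{k+1}$, $x_{k+1}$ and $\lambda_k=\|x_{k+1}-x_k\|$, and that

$$(1-\tau)u_k+\tau s_{k+1}<u_{k+1}<(1-\tau)u_k+\tau t_k\qquad\text{for }\|x\|\le3. \tag{7}$$

The right inequality in (7) and the choice of $\psi$ give $u_{k+1}\le\max\{f_k,t_k\}$ everywhere. Thus

$$\max\{f_{k+1},t_k\}=\max\{f_k,t_k\}, \tag{8}$$

and the method applied to $f_{k+1}$ again generates $x_0,\dots,x_k$ and $y_k$.

If $\|x\|\le1$ and $u_{k+1}(x)\le s_{k+1}$, the left inequality gives $u_k(x)<s_{k+1}<s_k$. It then gives $f_k(x)=u_k(x)<u_{k+1}(x)$, which proves (b) for $k+1$. In particular $f_{k+1}=u_{k+1}$ near $x_{k+1}$, so this point is the unique solution of the line search for $f_{k+1}$. Properties (a), (c) and (d) follow.

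Finally let $f=\sup_kf_k$. The models have bounded coefficients and $f\ge\psi$, so $f\in F_n$. Since $\{t_k\}$ decreases, (8) gives $\max\{f,t_k\}=\max\{f_k,t_k\}$ for all $k$. Hence the method applied to $f$ generates the whole sequence $\{x_k\}$, with unique line minima. By (d) and (5), this sequence has finite length and $f(x_k)\ge-\rho/4$. But $f(-e)\le-\rho/2$. Q.E.D.

PROPOSITION 1. *Let $n\ge3$. Every exact nonanticipative descent method which satisfies (2) for some positive function $\alpha$ jams on some $f\in F_n$.*

*Proof.* Let $A_m$ be the set of linearly independent pairs $(a,b)$ with $\alpha([a,b])\ge1/m$. These sets increase with $m$ and cover an open dense subset of $R^{2n}$. By Baire's theorem the open set

$$O=\bigcup_m\operatorname{int}\operatorname{cl}A_m \tag{9}$$

is dense.

The map $(a,b)\mapsto(b,-a-b)$ is a linear automorphism. Hence there are linearly independent $p_1,p_2$ such that, with $p_3=-p_1-p_2$, the pairs $(p_1,p_2)$, $(p_2,p_3)$, $(p_3,p_1)$ all lie in $O$. For large $m$ the set $A_m$ is dense near each of them. The triangle $p_1p_2p_3$ contains the origin, and it has no interior because $n\ge3$. Apply the Lemma with all three pairs in $I$, with $D_{ij}=A_m$, and with constant $1/m$. Q.E.D.

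**3. Randomized methods and inexact searches.** The cost constructed above depends on the directions chosen by the method. Under the angle condition (1), one random cost serves for all methods with the same constants.

By a *randomized method* we mean a family of descent methods indexed by a random seed. All points generated are assumed to be jointly measurable in the seed and in $f$, where $F_n$ carries the topology of locally uniform convergence.

We also consider *black-box methods*. Such a method makes finitely many queries per iteration, at arbitrary points, and receives the germ of $f$ at each. Every query point and every iterate is determined by the seed and the previous answers. A black-box method need not be nonanticipative. Its steps satisfy the *Armijo condition* with constant $\gamma\in(0,1)$ if

$$f(x_{k+1})\le f(x_k)+\gamma\lambda_kf'(x_k;y_k). \tag{10}$$

PROPOSITION 2. *Consider a randomized method satisfying (1) with a fixed constant $c$. Assume that either*

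(a) *$n\ge3$, and the method is exact and nonanticipative for each seed, or*

(b) *$n\ge2$, and it is a black-box method satisfying (10) with a fixed constant $\gamma$.*

*Then there is an $f\in F_n$ on which it jams with probability one.*

*Proof.* In case (a) put $m=3$ and $\gamma=1$. In case (b) put $m=2$. Let $p_1,\dots,p_m$ be unit vectors with sum zero, and let $e$ be a unit vector orthogonal to them. Put $\eta=\gamma c/16$ and $q_i=p_i+\eta e$, and define

$$L_i(x)=\langle q_i,x\rangle\quad(i<m),\qquad L_m(x)=\langle q_m,x\rangle-\eta/4 .$$

Enumerate the rationals of $(-1,0)$ as $s_1,s_2,\dots$. Let $\xi_{ij}$ be uniform on $[0,2^{-j}]$, independently of one another and of the seed, and set

$$\chi_i(s)=s-\sum_j\xi_{ij}\max\{s_j-s,0\}.$$

Each $\chi_i$ is concave, with slopes in $[1,2]$. Its inverse $\varphi_i$ is convex, has slopes in $[1/2,1]$, and satisfies $\varphi_i(0)=0$ and $\varphi_i(s)\ge s$. Define

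$$h_i=\varphi_i\circ L_i,\qquad h=\max_ih_i,\qquad f(x)=\max\{h(x),\|x\|-2\}.$$

Averaging the $L_i$ gives $h(x)\ge-\eta\|x\|-\eta/8$. It follows that $f=h$ on the unit ball, and that

$$\|x\|\le\Lambda\ \text{ and }\ h(x)\le-2\eta\Lambda\quad\Longrightarrow\quad\Lambda\le1/8\ \text{ and }\ h(x)\ge-\eta/4. \tag{11}$$

Also $f(0)=0$ and $f(-e)\le-\eta/2$. Thus the method jams if

$$f(x_k)-f(x_{k+1})\ge2\eta\lambda_k \tag{12}$$

for every $k$.

Let $V=\{h_1=\dots=h_m\}$, and note that $x_0\notin V$. We show by induction that (12) holds as long as $x_0,\dots,x_k\notin V$. By (11), $\|x_k\|\le1/8$. Some piece $h_l$ is not maximal at $x_k$. Every subgradient $g$ there is a convex combination of vectors $\kappa q_i$ with $i\ne l$ and $\kappa\in[1/2,1]$. Hence $\langle g,-p_l\rangle\ge1/4$, and (1) gives $f'(x_k;y_k)\le-c/4$. In case (b), (12) now follows from (10).

In case (a) we include in the induction the statement that two pieces are maximal at $x_k$, as is true at $x_0$. Both have $\langle q_i,y_k\rangle\le-c/4$, so both decrease along the ray at a rate at least $c/8=2\eta$. The third piece increases, because $\langle q_l,y_k\rangle\ge c/2-3\eta>0$. Thus $h$ has a unique minimum on the ray, where $h_l$ meets the larger of the other two pieces. By (11) this point lies inside the unit ball, so it is $x_{k+1}$. This proves (12) and continues the induction.

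It remains to show that, with probability one, there is no first iterate $x_{k+1}$ in $V$. By (11) such an iterate would lie in the unit ball and have a value $s\in(-1,0)$.

*Case (a).* Choose $j$ with $s<s_j<f(x_k)$, and let $i,i'$ be the maximal indices at $x_k$. There are countably many choices of $k,j,i,i'$, so we may fix them. Fix also the seed and all the variables except $\xi_{ij}$.

Changing $\xi_{ij}$ does not change $\max\{f,s_j\}$, and hence does not change $x_k$ or $y_k$. On the search ray there is only one point where $h_{i'}=h_l$. This point and the common value $s$ do not depend on $\xi_{ij}$. The equation $L_i=\chi_i(s)$ holds there for at most one value of $\xi_{ij}$. The event therefore has probability zero.

*Case (b).* Count the iterates among the query points $z_1,z_2,\dots$. Say that index $i$ *appears at level* $s$ in query $N$ if $h_i(z_N)=f(z_N)=s$. We show that almost surely there is no level in $(-1,0)$ at which both indices appear.

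Otherwise there are $M\le N$ such that one index $i$ appears at a level $s\in(-1,0)$ for the first time in query $N$, and the other index $i'$ appears at that level in query $M$. Choose rationals $a,b$ with $-1<a<s<b<0$ such that $i$ appears at no level in $[a,b]$ before query $N$. Again we may fix $M,N,i,a,b$. The function

$$H(r)=\max\{a-r,0\}-2\max\{(a+b)/2-r,0\}+\max\{b-r,0\}$$

is positive on $(a,b)$ and zero elsewhere. Replacing $\chi_i$ by $\chi_i+\theta H$ moves three of the variables $\xi_{ij}$ along a line.

For small admissible $\theta\ne0$, the germs returned by the first $N-1$ queries are unchanged. Indeed, near each of those points $h_i$ is either unchanged or not maximal. So $z_1,\dots,z_N$ are unchanged. But now $h_i(z_N)\ne s=h_{i'}(z_M)$. Thus the event meets each such line in isolated points, and it has probability zero by Fubini's theorem.

In both cases the method jams for almost every pair consisting of a seed and an array $\{\xi_{ij}\}$. A further application of Fubini's theorem completes the proof. Q.E.D.

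**4. Descent methods in the plane.** The restriction $n\ge3$ in Propositions 1 and 2(a) cannot be removed.

At a nonoptimal point $x\in R^2$, the unit descent directions form an open arc $D(x)$ of length at most $\pi$. Those satisfying $f'(x;y)\le-d(x)/3$ form a closed subarc $A(x)$, since $f'(x;y)+d(x)\|y\|/3$ is sublinear in $y$. The set $D(x)\setminus A(x)$ consists of two open arcs. Consider the following algorithm.

PLANAR METHOD.

*Step 1.* List the rational points of the plane so that each occurs infinitely often. Divide the iterations into consecutive rounds. Round $j$ has $j$ iterations, and its *target* $z$ is the $j$th point of the list.

*Step 2.* Stop if $0\in\partial f(x_k)$. Let $v$ be the unit vector from $x_k$ toward the current target. If $v$ is undefined or $v\notin D(x_k)$, let $y_k$ be the direction of steepest descent and go to Step 4.

*Step 3.* Use the first of the following cases that applies.

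(i) If $v\in A(x_k)$, set $y_k=v$.

(ii) If a unit vector orthogonal to $v$ lies in $A(x_k)$, take it as $y_k$.

(iii) Otherwise let $W$ be the arc of $D(x_k)\setminus A(x_k)$ containing $v$, and let $y_k$ be the common endpoint of $W$ and $A(x_k)$.

*Step 4.* Let $\lambda_k$ be the least minimizer of $f(x_k+\lambda y_k)$. Set $x_{k+1}=x_k+\lambda_ky_k$ and return to Step 2.

PROPOSITION 3. *The planar method is exact and nonanticipative, and it satisfies (1) with $c=1/3$. For every $f\in F_2$, either it terminates at a minimizing point or $f(x_k)\to\min f$.*

*Proof.* The first assertions are clear from the construction. Suppose that $f(x_k)$ decreases to $\bar f>\min f$, and choose a rational point $z$ with $f(z)<\bar f$. There are positive constants such that, for all $k$ and all $g\in\partial f(x_k)$,

$$r\le\|x_k-z\|\le R,\qquad\eta\le\|g\|\le K .$$

One may take $\eta=(\bar f-f(z))/R$. In rounds with target $z$, the vector $v$ is always a descent direction. Case (i) never occurs in them, since it would give $f(x_{k+1})\le f(z)$.

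A step of type (ii) increases $\|x_k-z\|^2$ by $\lambda_k^2$. It ends at a point having a subgradient parallel to the old vector $v$. The component of this subgradient orthogonal to the new vector $v$ is at most $K\lambda_k/r$. Hence the next step of the round can be of type (ii) only if $\lambda_k\ge\eta r/(3K)$. This bounds the number of consecutive steps of type (ii) in a round. Therefore case (iii) occurs infinitely often with target $z$.

Let $x=x_k$ be an iterate at which it occurs. We record three facts.

First, neither unit vector orthogonal to $v$ lies in $A(x)$. By convexity of $\partial f(x)$, some subgradient $g$ has a component orthogonal to $v$ of length less than $d(x)/3\le\|g\|/3$. Since $\langle g,v\rangle<0$, the angle between $-g$ and $v$ is less than $20^\circ$.

Second, $W$ has length at most $30^\circ$. To see this, let $u\in W$ and let $\bar y$ be the direction of steepest descent. The vector $(2u+\bar y)/3$ has norm at most 1, and the directional derivative along it is less than $-d(x)/3$. Its direction thus lies in $A(x)$, and it makes an angle of at most $\arcsin(1/2)$ with $u$.

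Third, let $x'=x_j$ with $j\ge k+2$, and let $u$ be the unit vector from $x$ toward $x'$. Then $u\in W$. Indeed, the convex set $\{f<f(x_{k+1})\}$ contains both $x'$ and $z$ and does not meet the search line. So $u$ is a descent direction on the same side of that line as $v$. By monotonicity of the subdifferential,

$$\langle g',u\rangle\ge f'(x;u)>-d(x)/3\qquad\text{for all } g'\in\partial f(x'). \tag{13}$$

By compactness we can choose $x$ and $x'$ both of type (iii) with target $z$, such that their vectors $v$ differ by less than $10^\circ$ and $d(x')\ge2d(x)/3$. Let $g'$ be the subgradient given by the first fact at $x'$. The angle between $-g'$ and $u$ is less than $20^\circ+10^\circ+30^\circ$. Hence

$$\langle g',u\rangle<-d(x')/2\le-d(x)/3,$$

contrary to (13). Q.E.D.

The planar method uses the iteration count and the position of the iterate. Some information beyond the subdifferential is indispensable.

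PROPOSITION 4. *Let $n\ge2$. Let $Y$ be any map which assigns to each nonempty compact convex set $S\subset R^n\setminus\{0\}$ a unit vector with $\max_{g\in S}\langle g,Y(S)\rangle<0$. Then the exact method with $y_k=Y(\partial f(x_k))$ jams on some $f\in F_n$, however ties in the line search are resolved.*

*Proof.* All line minima in our examples will be unique. We may therefore assume that ties are resolved by taking the least step, which makes the method nonanticipative. For $n\ge3$ Proposition 1 applies, so let $n=2$.

For a unit vector $p$ and $0<\delta\le1/2$, let $\Sigma(p,\delta)$ be the open set of pairs $(a,b)$ lying strictly on opposite sides of the line $Rp$, with

$$\|a-p\|<\delta,\qquad\|b-2p\|<\delta .$$

The segment $[a,b]$ then meets the ray through $p$, so $\langle p,Y([a,b])\rangle<0$. We distinguish two cases.

*Case 1. For some $p$ and $\delta$, every $(a,b)\in\Sigma(p,\delta)$ satisfies $\langle p,Y([a,b])\rangle\le-2\delta$.*

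Let $A_m$ be the set of linearly independent pairs $(g,g')$ for which $y=Y([g,g'])$ satisfies

$$\langle g',y\rangle\le\langle g,y\rangle\le-1/m .$$

Define $O$ by (9), and draw an arrow $g'\to g$ if $(g,g')\in O$. Every independent pair or its reverse lies in some $A_m$. By Baire's theorem, the pairs joined by an arrow in at least one direction form an open dense set.

For $(a,b)\in\Sigma(p,\delta)$ and $y=Y([a,b])$ we have $\langle b-a,y\rangle<\langle p,y\rangle+2\delta\le0$. Thus the $A_m$ cover $\Sigma(p,\delta)$, and $O$ is dense in it.

Take $a,b$ within $\delta/2$ of $p$ and strictly on opposite sides of $Rp$, and consider the path

$$2b,\quad a,\quad-b,\quad-a,\quad b,\quad2a .$$

Each of its five edges is the image of $(a,b)$ under a linear automorphism of $R^4$. The pairs $(a,2b)$ and $(b,2a)$ lie in $\Sigma(p,\delta)$. We can therefore choose $(a,b)$ so that every edge carries an arrow, with $2b\to a$ and $2a\to b$.

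Some interior vertex $p_1$ then receives arrows from both of its neighbors $p_2,p_3$. The neighbors of each interior vertex lie on opposite rays, so the origin is on the side $[p_2,p_3]$ of the triangle $p_1p_2p_3$. The Lemma applies with $I=\{\{1,2\},\{1,3\}\}$ and $D_{12}=D_{13}=A_m$ for large $m$.

*Case 2. For every $p$ and $\delta$, some $(a,b)\in\Sigma(p,\delta)$ satisfies $\langle p,Y([a,b])\rangle>-2\delta$.*

Start with any unit vector $p_0$ and $\delta_0=1/24$. Given $p_k$ and $\delta_k$, choose such a pair and call its segment $S_k$. Put

$$y_k=Y(S_k),\qquad\mu_k=-\max_{g\in S_k}\langle g,y_k\rangle>0,\qquad\delta_{k+1}=\min\{\delta_k/2,\ \mu_k/48\}.$$

Let $p_{k+1}$ be the unit vector orthogonal to $y_k$ that is nearest to $p_k$. Then $\|p_{k+1}-p_k\|\le3\delta_k$. Hence every $S_j$ with $j\ge k$ lies within $12\delta_k$ of $[p_k,2p_k]$. It follows that each $g\in S_j$ satisfies

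$$\|g\|\le3,\qquad\langle g,p_0\rangle\ge1/2,\qquad|\langle g,y_k\rangle|\le\mu_k/4\quad(k<j). \tag{14}$$

Set $x_0=0$, $v_0=0$, $\lambda_0=1$, and

$$x_{k+1}=x_k+\lambda_ky_k,\qquad v_{k+1}=v_k-\lambda_k\mu_k/2,\qquad\lambda_{k+1}=\lambda_k\mu_k/40 .$$

Since $\mu_k\le3$, we have $\sum_{i>k}\lambda_i\le\lambda_k\mu_k/20$. Define

$$\phi_k(x)=v_k+\max_{g\in S_k}\langle g,x-x_k\rangle .$$

For $j<k$, (14) gives

$$v_j-\phi_k(x_j)\ge\sum_{i=j}^{k-1}\lambda_i\mu_i/4\ge\lambda_j\mu_j/4 .$$

For $j>k$ it gives

$$v_j-\phi_k(x_j)\ge\lambda_k\mu_k/2-\tfrac92\sum_{i>k}\lambda_i\ge\lambda_k\mu_k/4 .$$

The $\phi_k$ are all 3-Lipschitz, so $h=\sup_k\phi_k$ coincides with $\phi_j$ near $x_j$.

Let $f(x)=\max\{h(x),\|x\|-13\}$. This function lies in $F_2$ and equals $h$ for $\|x\|\le3$, while $\|x_j\|\le2$. Thus $\partial f(x_j)=S_j$. The endpoints of $S_{j+1}$ lie strictly on opposite sides of the line orthogonal to $y_j$. Hence $x_{j+1}$ is the unique solution of the $j$th line search, and the method generates $\{x_j\}$. This sequence converges to a point $\bar x$, and (14) gives $f(\bar x-p_0)\le f(\bar x)-1/2$. Q.E.D.

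**5. Applications.** Proposition 4 shows that, with exact line search, Luenberger's method cannot be repaired by changing the norm or by selecting the direction from $\partial f(x)$ in any other deterministic way.

For $n\ge3$, finitely many rules do not help either. Suppose that an exact nonanticipative method switches among rules $Y_1,\dots,Y_N$ according to an arbitrary deterministic policy. Then (2) holds with

$$\alpha(S)=\min_i\min_{g\in S}|\langle g,Y_i(S)\rangle|,$$

and Proposition 1 applies. This covers, in particular, every such rule with finitely many bits of memory.

Next let $y_k$ be the direction of steepest descent in a norm $\langle y,B_ky\rangle^{1/2}$. If the condition numbers of the positive definite matrices $B_k$ are bounded by a fixed $\kappa$, then (1) holds with $c=\kappa^{-1/2}$. Under either hypothesis of Proposition 2, the method jams on some convex cost, whatever formula is used to update $B_k$. The same conclusion holds for a method that resets to steepest descent whenever a fixed angle test fails. Lewis and Overton [16] observed that the BFGS matrices become extremely ill conditioned on nonsmooth problems. In the settings of Proposition 2, unbounded conditioning is necessary for a guarantee of convergence.

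Finally, condition (2) cannot be omitted from Proposition 1. In any dimension, list the rational points so that each occurs infinitely often. At iteration $k$, search toward the $k$th point if that is a descent direction, and use steepest descent otherwise, always taking the least exact step. This method is nonanticipative. It converges in value, because a rational point with cost below $\lim f(x_k)$ would eventually lie on a search line.

The proof of Proposition 1 uses (2) only for segments. Hence, for $n\ge3$, every deterministic exact nonanticipative method that converges in value on all of $F_n$ has the following property. There is a single segment $S$, not containing the origin, such that the slopes $f'(x_k;y_k)$ chosen by the method when $\partial f(x_k)=S$ come arbitrarily close to zero as $f$ and $k$ vary.

**6. Conclusions.** The ε-subgradient method looks below the current level and does not impose an angle condition. For deterministic methods with exact line search in three or more dimensions, at least one of these departures from steepest descent is necessary for convergence on all of $F_n$. In the plane both can be avoided, though not by a rule that sees only the current subdifferential.

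Our results concern exact searches and, in Proposition 2(b), Armijo steps. They make no assertion about other step rules. We have not decided whether finitely many bits of memory suffice in the plane. Nor have we decided whether, for $n\ge3$, an exact method that does look below the current level can satisfy (1) and still converge on all of $F_n$.
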